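# How Many Statistics Does Adaptive Gradient Quantization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient quantization chooses its levels from a few statistics of the normalized gradient coordinates. We study how close any such method can come to the best levels. Suppose that $s$ interior levels are chosen from $m\ge s$ exact linear statistics, which are selected before the distribution on $[0,1]$ is seen. With $m$ moments or $m$ histogram bins, the optimal worst-case additive excess variance has order $\min\{s^{-3/2}m^{-1/2},m^{-1}\}$. With the best deterministic statistics it is $\min\{s^{-6/7}m^{-8/7},m^{-3/2}\}$, up to a logarithmic factor in $m$. With randomized statistics its order is $m^{-2}$ in expectation, attained by simple hashed counters. The lower bounds hold for every way of turning the statistics into levels, and the upper bounds use no extra levels.

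## 1 Introduction

Data-parallel SGD can save communication by rounding each normalized gradient coordinate at random to one of a few levels. The variance of this rounding depends on how well the levels fit the distribution of the coordinates, and that distribution drifts during training.

Faghri et al. [1] address the drift with two methods, ALQ and AMQ. Processors compute sufficient statistics of a parametric family and then optimize the levels for the fitted distribution. Statistics that are averages over coordinates suit this setting: they take one pass to compute, and processors can combine them by summation.

However, a statistic that is sufficient for a parametric family need not suffice for choosing levels when the gradients lie outside that family. One could add moments, use a histogram, or design new statistics. In this paper, we determine how far each option goes in the worst case.

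We measure the *variance gap*, which is the variance of the chosen levels minus that of the best $s$ levels. Uniform levels need no statistics and have gap $O(s^{-2})$. Table 1 shows the cost of doing better.

| Statistics | Minimax gap for $m\ge s$ | Statistics needed for gap $\epsilon/s^2$ |
|---|---|---|
| Moments or histogram | $\min\{s^{-3/2}m^{-1/2},\ m^{-1}\}$ | $s\,\epsilon^{-2}$ |
| Best deterministic | $\min\{s^{-6/7}m^{-8/7},\ m^{-3/2}\}$ | $s\,\epsilon^{-7/8}$ |
| Best randomized | $m^{-2}$ | $s\,\epsilon^{-1/2}$ |

**Table 1:** The first and last rows are tight up to absolute constants. The middle row is tight up to a logarithmic factor in the number of statistics. The last column assumes $1/s\le\epsilon\le\epsilon_0$ for an absolute constant $\epsilon_0$.

### 1.1 Summary of contributions

- We find the order of the minimax gap for moments and histograms. The lower bound covers every method that uses only these statistics, whatever family it fits and however it optimizes the levels.
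- We construct deterministic statistics that are polynomially better. We prove that no deterministic statistics improve on their exponents.
- We give a randomized method with expected gap $O(m^{-2})$ and prove a matching lower bound.

### 1.2 Related work

QSGD [2] and NUQSGD [3] use fixed levels. Faghri et al. [1] show that fixed levels can be far from optimal, but do not bound the loss caused by summarizing the distribution. With access to the whole vector, ZipML [4] and QUIVER [5] compute optimal levels. White and Singal [6] give fast $(1+\epsilon)$-approximations and data-dependent coresets in that setting.

The closest guarantee that we know is for Approximate QUIVER [5]. It records the mass and first two moments of $m$ equal bins. It comes within $O(m^{-2})$ of the optimal variance per coordinate when allowed about twice as many levels. Our Theorem 1 shows that no method using these statistics has this guarantee without extra levels. Theorem 3 obtains it in expectation, without extra levels, from different statistics.

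Learning from linear statistics is known as compressive learning. Gribonval et al. [7] give guarantees for clustering with separated centers. Backurs et al. [8] study sketch sizes for multiplicative approximation of $k$-median. Megow, Stein and Verschae [9] show that general linear sketches outperform moments for distributionally robust search. Our separation is similar in spirit to theirs, but concerns a different objective and has different rates.

We use several known tools:

- The interpolation view of quantization variance comes from dual quantization [10], and the use of a price per level comes from Monge shortest paths [11].
- Bounding transport distance through moments and polynomial approximation is standard; see [12].
- Our deterministic method uses the subspaces of Kashin [13] and Garnaev and Gluskin [14]. Its $m^{-3/2}$ branch follows the classical multiscale argument for widths of Sobolev classes.
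- Our randomized method adapts the dyadic Count-Min sketch [15].

## 2 Preliminaries: levels from linear statistics

A *level set* $L$ consists of points $0=\ell_0<\ell_1<\dots<\ell_{t+1}=1$. We write $|L|=t$ for its number of interior levels and call the intervals $[\ell_j,\ell_{j+1}]$ its *cells*. Unbiased rounding of a point $r$ in a cell $[a,b]$ has variance $\sigma_L^2(r)=(b-r)(r-a)$. For a finite measure $F$, let
$$
V_F(a,b)=\int_{[a,b]}(b-r)(r-a)\,dF,\qquad \Psi_F(L)=\int\sigma_L^2\,dF,\qquad \Psi_F^*(s)=\min_{|L|\le s}\Psi_F(L).
$$
We call $V_F(a,b)$ the *cost* of a cell, and extend it linearly to signed measures. The variance gap of a set with $|L|\le s$ is
$$
\Gamma_F(L)=\Psi_F(L)-\Psi_F^*(s).
$$

If $F$ is the law of a randomly chosen normalized coordinate $|v_i|/\|\mathbf v\|$ of a gradient in $\mathbb R^d$, then $d\,\Psi_F(L)$ is the expected normalized variance minimized in [1].

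Let $\varphi:[0,1]\to\mathbb R^m$ be bounded and Borel. A *decoder* receives $\int\varphi\,dF$ and outputs a possibly random set $\hat L$ with $|\hat L|\le s$. Define
$$
\Gamma(s;\varphi)=\inf_{\text{decoder}}\ \sup_F\ \mathbb E\,\Gamma_F(\hat L),
$$
where $F$ ranges over probability measures on $[0,1]$. We consider four quantities.

- $\Gamma_{\rm mom}(s,m)$ uses $\varphi(r)=(r,\dots,r^m)$.
- $\Gamma_{\rm hist}(s,m)$ is the infimum over fixed partitions into $m$ intervals, each reporting the integrals of $1,r,r^2$ over it.
- $\Gamma_{\rm det}(s,m)$ is the infimum over all $\varphi$ with $m$ components.
- $\Gamma_{\rm rand}(s,m)$ allows such a $\varphi$ to be drawn at random, independently of $F$, and shown to the decoder. The expectation includes this draw.

Under $L^\infty$ normalization every $F$ occurs, up to an atom of mass $1/d$ at $1$ that has no cost: take the vector $(1,r,\dots,r)$ with $r\sim F$. Other normalizations restrict $F$. Our upper bounds still apply to them, but our lower bounds are for unrestricted $F$.

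The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Adaptive quantization from few statistics

Let $n=2^J$. For $i\ge0$, put $h_i=2^{-i}/n$ and $\mathcal G_i=h_i\mathbb Z\cap[0,1]$.

### 3.1 Choosing levels from an upper envelope

Let $U_F(t)=\int(t-r)_+\,dF(r)$. For any function $U$, define
$$
S_U(L)=\sum_j(\ell_{j+1}-\ell_j)\big(U(\ell_j)+U(\ell_{j+1})\big).
$$
This is a combination of values of $U$ with nonnegative weights that sum to $2$.

> **Algorithm 1: Level update.**
> 1. Each processor averages $\varphi$ over its normalized coordinates, and the averages are aggregated.
> 2. From the result, form a function $\hat U\ge U_F$ on a finite grid containing $0$ and $1$.
> 3. Output a level set $\hat L$ in the grid that minimizes $S_{\hat U}$ subject to $|\hat L|\le s$.

The last step is a shortest path problem with at most $s+1$ edges.

**Lemma 1 (Envelope bound).** *For every level set $L'$ in the grid with $|L'|\le s$,*
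$$
\Psi_F(\hat L)\le\Psi_F(L')+S_{\hat U-U_F}(L').
$$

Thus the envelope needs to be accurate only at the levels of one good solution.

### 3.2 Deterministic statistics: local sparse recovery

We use a standard consequence of [13, 14].

**Lemma 2 (Nonnegative recovery).** *For integers $N,q\ge1$ there is a matrix $A_{N,q}$ with $N$ columns and $O(q\log(2+N/q))$ rows with the following property. If $x,x'\ge0$, $A_{N,q}x=A_{N,q}x'$, and $S$ is a set of at most $q$ indices, then*
$$
\|x-x'\|_\infty\le q^{-1/2}\sum_{t\notin S}x_t.
$$

Let $\chi_{i,t}(r)=(1-|r-t|/h_i)_+$. For a closed interval $W$ with endpoints in $\mathcal G_0$, put
$$
x_{i,W}(F)=\Big(\int_W\chi_{i,t}\,dF\Big)_{t\in\mathcal G_i\cap W}.
$$
To *record $(i,W)$ with sparsity $q$* means to record the product of this vector with the matrix of Lemma 2. Both schemes below also record $\int\chi_{0,t}\,dF$ for all $t\in\mathcal G_0$.

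**Global scheme.** For $1\le i\le J$, record $(i,[0,1])$ with sparsity $n2^{-i}$.

**Local scheme.** Assume $n\ge s$. Let $\Delta$ be $s^{-6/7}n^{-1/7}$ rounded up to a power of two. Then $q=n\Delta$ is a positive integer. Put $\Delta_i=2^i\Delta$. For each $i\ge1$ with $4\Delta_i\le1$, and each closed dyadic interval $W$ of length $\Delta_i$, record $(i,W)$ with sparsity $5q$.

In either scheme, scale $i\ge1$ uses $O(i2^{-i}n)$ statistics, so the total is $O(n)$. The envelope on the finest grid used is $\hat U(t)=\sup_{F'}U_{F'}(t)$, over probability measures $F'$ with the recorded statistics.

### 3.3 Randomized statistics: hashed counters

For a dyadic interval $I=[a_I,b_I)$, let $p_I=F(I)$ and $p_I'=\int_I(b_I-r)\,dF$. Record this pair for each interval of length $h_0$. For $1\le i\le J$, hash the intervals of length $h_i$ uniformly and pairwise independently into $B_i=\lceil n2^{-i/2}\rceil$ buckets. Record the sum of the pairs in each bucket.

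This uses at most $9n$ statistics. Each coordinate updates at most $2(J+1)$ of them.

For $t\in\mathcal G_J$, the binary expansion of $t$ splits $[0,t)$ into intervals of length $h_0$ and at most one interval of each shorter length. Over these intervals,
$$
U_F(t)=\sum_I\big((t-b_I)p_I+p_I'\big).\tag{1}
$$
We obtain $\hat U(t)$ by replacing each hashed pair by its bucket sum. All terms are nonnegative, so $\hat U\ge U_F$.

## 4 Theoretical guarantees

Throughout this section, $m\ge s\ge1$. Proofs are in the appendices.

**Theorem 1 (Moments and histograms).**
$$
\Gamma_{\rm mom}(s,m)\asymp\Gamma_{\rm hist}(s,m)\asymp\min\{s^{-3/2}m^{-1/2},\ m^{-1}\}.
$$

**Theorem 2 (Deterministic statistics).** *Let $\rho(s,m)=\min\{s^{-6/7}m^{-8/7},m^{-3/2}\}$ and $\Lambda=\log_2(2\min\{s,m/s\})$. Then*
$$
\rho(s,\Lambda m)\lesssim\Gamma_{\rm det}(s,m)\lesssim\rho(s,m).
$$

The exponent $8/7$ comes from two ways of handling a level. If it has a neighbor within distance about $\Delta$, it can be pushed away from that neighbor onto a grid of spacing $1/m$, at total cost $\Delta/m$. Otherwise, optimality forces the nearby mass to concentrate close to the level, and local sparse recovery has error $s^{-3}\Delta^{-5/2}m^{-3/2}$. The local scheme balances these two terms.

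**Theorem 3 (Randomized statistics).** *We have $\Gamma_{\rm rand}(s,m)\asymp m^{-2}$. For every $F$ and $s$, the method of Section 3.3 satisfies $\mathbb E\,\Gamma_F(\hat L)\le12/n^2$.*

All four minimax gaps are nonincreasing in $m$, and uniform levels have variance at most $1/(4(s+1)^2)$. Hence all four have order $s^{-2}$ when $m\le s$. In particular, fitting a mean and a variance does not improve the worst-case order over uniform levels. Keeping these two statistics for each bucket of coordinates, as in [1], adds no information when the buckets have the same law.

Solving the three bounds for $m$ gives the following.

**Corollary 1 (Number of statistics).** *There is an absolute $\epsilon_0>0$ such that, for $1/s\le\epsilon\le\epsilon_0$, the number of statistics needed for worst-case gap $\epsilon/s^2$ is:*

- *$\Theta(s\epsilon^{-2})$ for moments and histograms;*
- *between $\Omega(s\epsilon^{-7/8}/\log(1/\epsilon))$ and $O(s\epsilon^{-7/8})$ for deterministic statistics;*
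- *$\Theta(s\epsilon^{-1/2})$ for randomized statistics, with the gap taken in expectation.*

## 5 Conclusions

We determined how the worst-case variance gap depends on the statistics used to adapt the levels. Moments and histograms are polynomially suboptimal, and randomization gives a further polynomial gain over every deterministic design.

The factor $\Lambda$ in Theorem 2 remains open; it is bounded when $s$ or $m/s$ is bounded. Our results concern one round of exact linear statistics and additive error. They do not cover sampling error or data-dependent summaries, and we have not tested the methods in training. They are consistent with parametric fits working well on the gradients of particular networks.

## A Basic properties

**Proof of Lemma 1.** Fix $r$. The trapezoid rule for $t\mapsto(t-r)_+$ is exact except on the cell containing $r$, where its error is $\sigma_L^2(r)/2$. Integrating in $r$ gives
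$$
\Psi_F(L)=S_{U_F}(L)-\int(1-r)^2\,dF.
$$
The last term does not depend on $L$, and $S_{U_F}(\hat L)\le S_{\hat U}(\hat L)\le S_{\hat U}(L')$. ∎

**Proof of Lemma 2.** By [13, 14], for $1\le p\le N$ there is a subspace of $\mathbb R^N$ of codimension at most $p$ on which $\|y\|_2\lesssim\sqrt{\log(eN/p)/p}\,\|y\|_1$. Hence a matrix with $O(q\log(2+N/q))$ rows can ensure $\|y\|_2\le\|y\|_1/(4\sqrt q)$ on its kernel. If the required $p$ exceeds $N$, use the identity. Append the all-ones row.

The vector $y=x'-x$ sums to zero, and its negative part is at most $x$. Therefore
$$
\|y\|_1\le2\sqrt q\,\|y\|_2+2\sum_{t\notin S}x_t\le\tfrac12\|y\|_1+2\sum_{t\notin S}x_t .
$$
It follows that $\|y\|_\infty\le\|y\|_1/(4\sqrt q)\le q^{-1/2}\sum_{t\notin S}x_t$. ∎

**Lemma 3 (Value of a level).** *For any nonnegative measure, bisecting a cell removes at least half its cost. For a probability measure $F$ and an integer $t\ge0$,*
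$$
\Psi_F^*(t)-\Psi_F^*(t+1)\le2/(t+1)^3 .
$$
*Consequently, every cell of a set attaining $\Psi_F^*(s)$ costs at most $4/s^3$.*

*Proof.* The first claim holds pointwise in $r$. So does the quadrangle inequality [5]:
$$
V_F(a,c)+V_F(b,d)\le V_F(a,d)+V_F(b,c)\qquad(a\le b\le c\le d).
$$
On $[b,c]$ the integrands differ by $(b-a)(d-c)$, and elsewhere the comparison is immediate.

Convexity of $\Psi_F^*$ follows by the usual exchange [11]. Take optimal sequences $a_0,\dots,a_t$ and $b_0,\dots,b_{t+2}$ with $t-1$ and $t+1$ interior levels, allowing repeats. For the least $i$ with $b_{i+2}\le a_{i+1}$, we also have $a_i\le b_{i+1}$. The sequences
$$
(a_0,\dots,a_i,b_{i+2},\dots,b_{t+2})\quad\text{and}\quad(b_0,\dots,b_{i+1},a_{i+1},\dots,a_t)
$$
each have $t$ interior levels, and their total cost is no larger.

Now $\Psi_F^*(\lfloor t/2\rfloor)\le(t+1)^{-2}$ by using uniform levels. There are at least $(t+1)/2$ decrements between $\lfloor t/2\rfloor$ and $t+1$, and the last is the smallest. This proves the displayed bound. Bisecting a cell gives the final claim. ∎

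**Lemma 4 (Moving levels).** *Move each interior level of $L$ by at most $h$ within $[0,1]$ to obtain $L'$. Suppose that whenever an endpoint of a cell moves outward, its displacement times the cell length is at most $\kappa$. Then $\sigma_{L'}^2\le\sigma_L^2+2\kappa+3h^2$.*

*Proof.* Given $r$, take the first $j$ with $\ell'_{j+1}\ge r$, so that $\ell_j'\le r$. Let $[a,b]=[\ell_j,\ell_{j+1}]$, and let $\alpha,\beta\ge0$ be the outward displacements of $a,b$, counting an inward move as zero. Then
$$
\sigma_{L'}^2(r)\le(b+\beta-r)(r-a+\alpha)\le(b-r)(r-a)+(\alpha+\beta)(b-a)+3h^2.
$$
Finally, $(b-r)(r-a)\le\sigma_L^2(r)$, because the left side is negative outside $[a,b]$. ∎

## B Proofs of the upper bounds

When $m\asymp s$, uniform levels satisfy all the claimed minimax upper bounds. For the schemes of Section 3, we may therefore assume that a power of two $n\asymp m$ with $n\ge s$ fits the budget.

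### B.1 Theorem 1

If $F$ and $F'$ have the same masses in $m$ equal bins, then
$$
\Big|\int f\,d(F-F')\Big|\lesssim\operatorname{Lip}(f)/m.
$$
The same holds if their first $m$ moments agree. Indeed, by Jackson's theorem, $f$ is uniformly within $O(\operatorname{Lip}(f)/m)$ of a polynomial of degree $m$.

Let $k=\lfloor s^{3/2}m^{-1/2}/2\rfloor\le s/2$. Choose any $F'$ consistent with the statistics. Minimize $\Psi_{F'}$ over sets with at most $s$ levels that contain all multiples of $1/(k+1)$. For these sets, $\operatorname{Lip}(\sigma_L^2)\le1/(k+1)$.

Compare with the union of these $k$ levels and the best $s-k$ levels for $F$. Lemma 3 gives
$$
\Gamma_F(\hat L)\lesssim\frac{k}{s^3}+\frac1{m(k+1)}\lesssim\min\{s^{-3/2}m^{-1/2},m^{-1}\}.\qquad∎
$$

### B.2 Theorem 2

Let $F'$ have the same statistics as $F$. Put $D=U_{F'}-U_F$, and let $D_i$ be its piecewise linear interpolant on $\mathcal G_i$. For $t\in\mathcal G_0$, the function $(t-r)_+$ is a combination of the recorded hat functions, so $D_0=0$. At $t\in\mathcal G_i\setminus\mathcal G_{i-1}$,
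$$
(D_i-D_{i-1})(t)=-\frac{h_i}{2}\int\chi_{i,t}\,d(F'-F).
$$
Hence, for every interval $W$ with endpoints in $\mathcal G_0$,
$$
\sup_W|D_i-D_{i-1}|\le\frac{h_i}{2}\,\|x_{i,W}(F')-x_{i,W}(F)\|_\infty.\tag{2}
$$

**Global scheme.** Lemma 2 with $S=\emptyset$ and (2) give, on $\mathcal G_J$,
$$
|D|\le\sum_{i=1}^Jh_i(n2^{-i})^{-1/2}\lesssim n^{-3/2}.
$$
Rounding optimal levels to $\mathcal G_J$ costs $O(n^{-2})$ by Lemma 4. By Lemma 1, the gap is $O(n^{-3/2})$.

**Local scheme.** Let $L$ be optimal for $F$. For an interior level $\ell$, let $\beta$ be the distance to its nearer neighbor. Let $I$ be the largest $i\ge1$ with $4\Delta_i\le\beta$, or $I=0$ if there is none. Then $\beta<8\Delta_I$.

Move $\ell$ away from its nearer neighbor to the first point $\ell'$ of $\mathcal G_I$, leaving it in place if it is already on that grid. Doing this for all levels gives $L'$. Each move is outward only for the adjacent cell of length $\beta$, and $\beta h_I\le8\Delta/n$. Since $n\Delta\ge1$, Lemma 4 yields
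$$
\Psi_F(L')\le\Psi_F^*(s)+19\Delta/n.\tag{3}
$$

It remains to bound $D(\ell')$. It is zero if $I=0$. Otherwise, for $1\le i\le I$, choose a dyadic interval $W\ni\ell'$ of length $\Delta_i$. Every $r\in W$ satisfies $|r-\ell|\le2\Delta_i\le\beta/2$, so $\sigma_L^2(r)\ge|r-\ell|\beta/2$. Applying Lemma 3 to the two cells at $\ell$ gives
$$
\int_W|r-\ell|\,dF\le\frac{16}{\beta s^3}.
$$
Let $S$ consist of the nodes of $\mathcal G_i\cap W$ within $(q+1)h_i$ of $\ell$. Then $|S|\le2q+3\le5q$. The other hat functions vanish within $qh_i$ of $\ell$ and sum to at most one. Their entries in $x_{i,W}(F)$ therefore sum to at most $16/(\beta s^3qh_i)$.

Lemma 2 and (2) bound $|D_i-D_{i-1}|(\ell')$ by $8/(\beta s^3q^{3/2})$. Summing over $i\le I$ and using $\beta\ge4\cdot2^I\Delta$, we get
$$
|D(\ell')|\le\frac{2I2^{-I}}{\Delta s^3q^{3/2}}\le s^{-3}\Delta^{-5/2}n^{-3/2}\le\Delta/n.
$$
This holds for every consistent $F'$. By Lemma 1 and (3), the gap is at most $21\Delta/n\le42s^{-6/7}n^{-8/7}$. Use whichever scheme has the better bound. ∎

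### B.3 Theorem 3

A hashed interval $I$ of length $h_i$ in (1) has $t-b_I\le h_i$. Each other interval $I'$ in its bucket therefore adds at most $2h_ip_{I'}$ to $\hat U(t)$. A collision has probability $1/B_i$, so
$$
\mathbb E[\hat U(t)-U_F(t)]\le\sum_{i=1}^J\frac{2h_i}{B_i}\le\frac{2}{n^2}\sum_{i\ge1}2^{-i/2}<\frac5{n^2}.
$$
Round the optimal levels to their nearest points in $\mathcal G_J$. This costs at most $2/n^2$ by Lemma 4, and the rounded set does not depend on the hashing. Lemma 1 gives expected gap at most $12/n^2$. ∎

## C A reduction for lower bounds

A decoder may move levels between different parts of the interval, so a local ambiguity does not by itself imply a gap. We first construct distributions that force how the levels are allocated.

Set $\lambda=s^{-3}$. We work on $[0,2]$ if $s\ge2$, and on $[0,1]$ if $s=1$. We allow measures of total mass $O(1)$, with the mass known to the decoder. Rescaling the interval and normalizing the mass lose only a constant factor and preserve each class of statistics.

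For an interval $[v,z]$, let $Q_F(\tau)=V_F(v,\tau)+V_F(\tau,z)$ be its cost with one level at $\tau$. Away from atoms,
$$
\begin{aligned}
Q_F'(\tau)&=\int_{[v,\tau)}(r-v)\,dF-\int_{(\tau,z]}(z-r)\,dF\\
&=(z-v)F([v,\tau))-\int_{[v,z]}(z-r)\,dF.
\end{aligned}\tag{4}
$$
We call the two integrals on the first line the *left and right pulls*. The function $Q_F$ is convex if $F\ge0$. For an interval $[v_i,z_i]$ we write $Q_{F,i}$.

Let $H\ge0$ be finitely supported on $[0,1]$. A point $v$ is an *anchor* if
$$
H(\{v\})\operatorname{dist}(v,\operatorname{supp}H\setminus\{v\})^2>2\lambda.
$$
An interval $[v,z]$ is *locked* if its endpoints are anchors, $V_H(v,z)>2\lambda$, and $\min Q_H<\lambda$.

**Lemma 5 (Locked intervals).** *Suppose $0$ and $1$ are anchors, and $[v_i,z_i]$, $1\le i\le k$, are locked intervals with disjoint interiors. Assume one of the following:*

- *the only interval is $[0,1]$;*
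- *$1\le k\le s/8$, and $H$ gives mass at most $1/16$ to the rest of $(0,1)$.*

*Let $\tau_i$ minimize $Q_{H,i}$. There is a measure $\Pi$ of mass $O(1)$ such that, for every random nonnegative measure $F$ with mean $H$ and every fixed $L$ with $|L|\le s$,*
$$
\mathbb E\,\Gamma_{F+\Pi}(L)\ge\sum_i\mathbb E\big[Q_{F,i}(\tau_i)-\min Q_{F,i}\big].\tag{5}
$$
*If the intervals cover $[0,1]$, then $\Pi$ depends only on $s$ and $k$.*

*Proof.* Let $L^\circ$ minimize $\Psi_H(L)+\lambda|L|$ on $[0,1]$. By bisection, each cell costs at most $2\lambda$.

We may take $L^\circ\subseteq\operatorname{supp}H$. Indeed, the cost is affine in a level outside the support, and hence constant by optimality. Slide the level until it meets the support. It cannot meet another level, since that would save $\lambda$.

Every anchor now belongs to $L^\circ$, since its cell would otherwise cost more than $2\lambda$. In a locked interval, the penalized cost exceeds $2\lambda$ with no interior level. It is below $2\lambda$ with the best single level, and at least $2\lambda$ with more. So the interval contains exactly one interior level, which we may take to be $\tau_i$.

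If the only interval is $[0,1]$, then $|L^\circ|=1$. Otherwise, compare $L^\circ$ with the set consisting of all $v_i,\tau_i,z_i$ and $\lfloor s/4\rfloor$ uniform levels. This gives
$$
\lambda|L^\circ|<\lambda(3k+s/4)+k\lambda+\frac1{16}\cdot\frac4{s^2}\le\lambda s.
$$

If $s=1$, set $\Pi=0$. If $s\ge2$, then $p=s-|L^\circ|\ge1$. Let $\Pi$ put mass $3\lambda s^2$ at each point $1+j/s$ with $0\le j<p$. Its total mass is at most $3$.

The preceding argument shows that some penalized minimizer for $H+\Pi$ contains all these points. To check the point $1$, let $\beta$ be its distance to the rest of $\operatorname{supp}H$. Its mass exceeds both $2\lambda/\beta^2$ and $2\lambda s^2$, so it exceeds $2\lambda s/\beta$, as required. The problem therefore splits at $1$, and $L^\circ\cup\operatorname{supp}\Pi\cup\{2\}$ is a penalized minimizer.

In both cases we have a penalized minimizer $L^*$ with exactly $s$ interior levels. It minimizes $\Psi_{H+\Pi}$ among sets with at most $s$ levels. By linearity,
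$$
\mathbb E\,\Psi_{F+\Pi}(L)\ge\mathbb E\,\Psi_{F+\Pi}(L^*).
$$
For each $F$, reoptimizing the levels $\tau_i$ of $L^*$ gives a feasible competitor. This proves (5). ∎

**Lemma 6 (Invisible perturbations).** *Let $\nu$ be a finitely supported signed measure on $(0,1)$ that annihilates $1$ and $\varphi$, with $|\nu|([0,1])\le1/16$. Let $[v_i,z_i]\subseteq[0,1]$, $1\le i\le k$, have disjoint interiors. Assume that the only interval is $[0,1]$, or that $1\le k\le s/8$. Let $y_i\in(v_i,z_i)$, and suppose $\eta,\beta,P>0$ satisfy:*

1. *Distinct points of $\mathcal A=\{0,1\}\cup\{v_i,z_i\}_i$ are at distance at least $\beta$ from each other, from $\operatorname{supp}\nu$, and from each $[y_i-\eta,y_i+\eta]$. Also, $y_i$ is the only support point in $(y_i-\eta,y_i+\eta)$.*
2. *Both $\int_{[v_i,y_i]}(r-v_i)\,d|\nu|$ and $\int_{[y_i,z_i]}(z_i-r)\,d|\nu|$ are at most $P$, and $Q_{|\nu|,i}(y_i)<\lambda/2$.*
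3. *$3\lambda/\beta\le P\le\lambda/(2\eta)$ and $kP\lesssim\beta$.*

*Then*
$$
\Gamma(s;\varphi)\gtrsim\eta\sum_i(z_i-v_i)\,|\nu(\{y_i\})|.
$$

*Proof.* By (4), $Q'_{\nu,i}$ jumps by $(z_i-v_i)\nu(\{y_i\})$ at $y_i$. Hence one of the two intervals $[a_i,b_i]$ of length $\eta$ with endpoint $y_i$ satisfies
$$
|Q_{\nu,i}(b_i)-Q_{\nu,i}(a_i)|\ge\tfrac12\eta(z_i-v_i)|\nu(\{y_i\})|.\tag{6}
$$

Form $H$ from $|\nu|$ as follows. Add mass $P/\beta$ at every point of $\mathcal A$, which makes these points anchors. Add atoms at $a_i$ and $b_i$ so that both pulls equal $P$ on $(a_i,b_i)$. By conditions 1 and 2, these masses lie in $[0,P/\beta]$. The total mass is $O(1)$ by condition 3.

The convex function $Q_{H,i}$ is minimal on all of $[a_i,b_i]$. Moreover,
$$
Q_{H,i}(y_i)<\lambda/2+P\eta\le\lambda,\qquad V_H(v_i,z_i)\ge P(z_i-a_i)\ge3\lambda.
$$
So the intervals are locked.

Let $F=H\pm\nu$ with a fair random sign. Both measures are nonnegative and have the same mass and statistics, so the decoder's output is independent of the sign. Comparing the levels $a_i$ and $b_i$ shows that the $i$th term of (5) is at least half the left side of (6). ∎

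## D Proof of Theorem 1 (lower bound)

Put $k=\max\{1,\lfloor s^{3/2}m^{-1/2}/8\rfloor\}$. Then $k\le s\le m$ and $k^2m\gtrsim s^3$. Also, either $k=1$ or $k\le s/8$.

We construct a signed measure $\nu_1$ of total variation $O(k)$ that annihilates $1$ and the statistics. We also construct between $k/3$ and $k$ intervals $[v_i,z_i]$ of length $\asymp1/k$, using $[0,1]$ if $k=1$, and points $y_i$ such that
$$
|\nu_1(\{y_i\})|=1,\qquad\int_{[v_i,z_i]}(1+m|r-y_i|)\,d|\nu_1|\lesssim1.\tag{7}
$$
Each $y_i$ will be at distance $\gtrsim1/m$ from the rest of the support. The points of $\mathcal A$ will be at distance $\gtrsim1/k$ from the support and from each other.

**Histograms.** Divide $[0,1]$ into $k$ equal blocks. At least half have at most $2m/k$ bin boundaries in their interior, and these are our intervals. The middle third of each contains an open interval of length at least $1/(9m)$ lying in one bin. Place weights $1,-3,3,-1$ there with spacing $1/(36m)$, and let $y_i$ be the first of the four points. These weights annihilate quadratics and have all the required properties.

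**Moments.** Choose an odd $n$ with $m/k\le n\le3m/k$. Let $T_n$ be the Chebyshev polynomial, and put $R(u)=(T_n(u)/(nu))^4$. This is a polynomial of degree $4n-4$ with $R(0)=1$.

Let $u_j=\cos(j\pi/(6n))$ for $0\le j\le6n$. Discrete orthogonality of cosines gives $\sum_j''(-1)^jf(u_j)=0$ whenever $\deg f<6n$, where the primes halve the end terms. Thus
$$
\mu=\sum\nolimits_j''(-1)^jR(u_j)\,\delta_{u_j/2}
$$
annihilates polynomials of degree at most $n$, and $|\mu(\{0\})|=1$. Since $|u_j|\asymp|j-3n|/n$, we have $R(u_j)\lesssim(1+|j-3n|)^{-4}$. Therefore $\int(1+n|u|)\,d|\mu|\lesssim1$.

Put $\gamma(\theta)=1/2-(\cos\theta)/4$. For each atom $u$ of $\mu$, let $\nu_1$ give mass $\mu(\{u\})$ to each of the $k$ points $\gamma(\theta)$ with $\theta\in(0,\pi)$ and $\cos k\theta=u$. Over these $k$ angles, the sum of $\cos j\theta$ is $kT_{j/k}(u)$ if $k$ divides $j$, and zero otherwise. Hence $\nu_1$ annihilates polynomials of degree at most $m$.

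Divide $[0,\pi]$ into $k$ equal arcs, and select those that meet $(\pi/3,2\pi/3)$. Their images under $\gamma$ are our intervals, except that we use $[0,1]$ when $k=1$. The images of their midpoints are the $y_i$.

Since $|u|\le1/2$, all support points come from the middle thirds of arcs. For $k\ge12$, the selected arcs and their neighbors lie in $[\pi/6,5\pi/6]$, where $\gamma'\asymp1$. For $k<12$, we have $\gamma'\asymp1$ on all middle thirds, and their images are a constant distance from $\mathcal A$. In either case $|r-y_i|\asymp|u|/k$ for support points in the $i$th interval. This gives (7) and the separation properties.

**Applying Lemma 6.** Take $\nu=(c/k)\nu_1$ and $\eta=c/m$, with $c$ a small absolute constant. Condition 1 holds with some $\beta\asymp1/k$ independent of $c$. By (7), the integrals in condition 2 are at most $Cc/k^2$ for an absolute $C$. Set $P=3\lambda/\beta+Cc/k^2$. Then
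$$
Q_{|\nu|,i}(y_i)\lesssim\frac{c}{k^2m}\lesssim c\lambda,\qquad P\eta\lesssim c\lambda,\qquad \frac{kP}{\beta}\lesssim\lambda k^3+1\lesssim1.
$$
All hypotheses hold for small $c$. The gap is therefore $\gtrsim1/(mk)\asymp\min\{s^{-3/2}m^{-1/2},m^{-1}\}$. ∎

## E Proof of Theorem 2 (lower bound)

For arbitrary statistics, we look for invisible spikes that have almost no mass on one side. The next lemma finds them by telescoping determinants, as in the elliptical potential argument of online learning.

**Lemma 7 (One-sided null vectors).** *Let $E\subseteq\mathbb R^{k\times n}$ be a subspace of codimension at most $p$. Let $K\ge2$ and $kn\ge16p\ln K$. There are $x\in E$ and a column $t$ such that $\|x\|_2^2\le k$ and at least half the rows $i$ satisfy*
$$
|x_{i,t}|\ge\frac12,\qquad\sum_jx_{i,j}^2\le\frac94,\qquad\sum_{j>t}x_{i,j}^2\le\frac1{4K}.
$$

*Proof.* For $0\le t\le n$, let $\|\cdot\|_{(t)}^2$ be the sum of squares with weight $1$ on columns $j\le t$ and weight $K$ on columns $j>t$. Fix a basis of $E$, and let $\Sigma_t$ be its Gram matrix in this norm. Let $B_t$ map basis coefficients to column $t$. Then
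$$
\Sigma_0=K\Sigma_n,\qquad\Sigma_{t-1}=\Sigma_t+(K-1)B_t^\top B_t.
$$
The matrix $M_t=B_t\Sigma_t^{-1}B_t^\top$ is the compression to column $t$ of the $\|\cdot\|_{(t)}$-orthogonal projection onto $E$. Its eigenvalues lie in $[0,1]$. Taking determinants,
$$
\prod_{t=1}^n\det\big(I+(K-1)M_t\big)=K^{\dim E}\ge K^{kn-p}.
$$
Choose $t$ whose factor is at least $K^{k-p/n}$. For $a\in[0,1]$ we have $(1+(K-1)a)/K\le e^{-(1-a)/2}$. Applying this to the eigenvalues gives
$$
k-\operatorname{tr}M_t\le2(p/n)\ln K\le k/8.
$$

Let $\xi$ have independent random signs in column $t$ and zeros elsewhere. Let $x$ be its projection onto $E$ in $\|\cdot\|_{(t)}$. Then $\|x\|_2^2\le\|x\|_{(t)}^2\le k$ and
$$
\mathbb E\|x-\xi\|_{(t)}^2=k-\operatorname{tr}M_t\le k/8.
$$
Fix signs for which the squared error is at most $k/8$. At least half the rows contribute at most $1/4$ to it, and these rows satisfy all three inequalities. ∎

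**Parameters.** Let $N_0=C_0\Lambda m$ for a large absolute constant $C_0$, and put $\omega=N_0/s\ge1$. Define
$$
w_0=\min\{\omega^{-1/7}/s,\ N_0^{-1/2}\},\quad\Delta_0=\max\{\omega^{-1/7}/s,\ s^{-6/5}\},\quad k_0=\max\{1,\ s\omega^{-8/7}\}.
$$
Checking the two branches of each maximum gives
$$
\begin{gathered}
w_0^2N_0k_0\le1,\qquad w_0N_0^{1/2}\Delta_0^{5/2}\le\lambda,\qquad w_0\le\lambda N_0k_0,\\
w_0\le\Delta_0,\qquad k_0\lambda\le\Delta_0^2,\qquad 1/N_0\le\Delta_0\le1/k_0.
\end{gathered}\tag{8}
$$
Set $k=\max\{1,\lfloor k_0/8\rfloor\}$. If $s\ge8$, then $k\le s/8$, and we set $q=\lceil1/(k\Delta_0)\rceil$. If $s<8$, then $k=1$, and we set $q=1$. Finally, let
$$
\Delta=\frac1{2kq},\qquad u=12\Big\lceil\frac{N_0}{kq}\Big\rceil,\qquad N=kqu,\qquad\eta=\frac{\Delta}{3(u+1)}.
$$
Then $k\asymp k_0$, $\Delta\asymp\Delta_0$, $u\asymp N_0\Delta_0$, $N_0\le N\lesssim N_0$, and $\eta\asymp1/N_0$.

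**The perturbation.** Divide $[0,1]$ into $k$ equal blocks. Divide the left half of each block into $q$ periods of length $\Delta$. In each period $[v,v+\Delta]$, mark the points $v+\Delta/3+j\eta$ for $1\le j\le u$.

Signed measures on the marked points form $\mathbb R^{k\times qu}$, with one row per block, ordered from left to right. Those that annihilate $1$ and $\varphi$ form a subspace of codimension at most $m+1$.

Take $K=2(s/k)^6$. Since $s/k\le16\min\{s,\omega^{8/7}\}$, we have $\ln K\lesssim\Lambda+\ln C_0$. For large $C_0$, this gives $N\ge16(m+1)\ln K$.

Let $x$ and $t$ come from Lemma 7. Set $\nu=wx$, where $w=cw_0$ and $c$ is a small absolute constant. By (8),
$$
|\nu|([0,1])\le w\sqrt{Nk}\le1/16.
$$
In each block satisfying the conclusion of Lemma 7, let $y_i$ be the $t$th marked point. Let $v_i$ be the left end of its period and $z_i$ the right end of the block. Then $1/(2k)\le z_i-v_i\le1/k$. When $s<8$, the only interval is $[0,1]$.

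**Applying Lemma 6.** Condition 1 holds with $\beta=\Delta/3$. Set $P=9\lambda/\Delta+2w/k$.

By Cauchy–Schwarz and (8),
$$
|\nu|([v_i,y_i])\le\tfrac32w\sqrt u\lesssim c\lambda/\Delta^2.
$$
So the left integral in condition 2 is $O(c\lambda/\Delta)$, and $V_{|\nu|}(v_i,y_i)=O(c\lambda)$. On the other side,
$$
|\nu|((y_i,z_i])\le\frac{w\sqrt{N/k}}{2\sqrt K}\le\frac{k^2\lambda}{32}.
$$
So the right integral is at most $3w/(2k)+k\lambda/32\le P$, and $V_{|\nu|}(y_i,z_i)\le\lambda/32$. Condition 2 holds for small $c$.

For condition 3, we have $P\ge3\lambda/\beta$, and (8) gives
$$
P\eta=\frac{3\lambda}{u+1}+\frac{2w\eta}{k}\le\frac\lambda4+O(c\lambda)\le\frac\lambda2,\qquad kP=\frac{9k\lambda}{\Delta}+2w\lesssim\Delta.
$$
Lemma 6 now yields
$$
\Gamma(s;\varphi)\gtrsim\eta\cdot\frac k2\cdot\frac1{2k}\cdot\frac w2\asymp\frac{w_0}{N_0}=\rho(s,N_0)\asymp\rho(s,\Lambda m).\qquad∎
$$

## F Proof of Theorem 3 (lower bound)

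We give a prior on distributions under which every deterministic choice of statistics and decoder has expected gap $\gtrsim m^{-2}$. Averaging over a randomized method then proves the claim.

**The prior.** Let $c$ be a small absolute constant, and put
$$
k=\max\{1,\lfloor s/8\rfloor\},\quad n=\lceil10m/k\rceil,\quad N=kn\asymp m,\quad\eta=\frac1{9N},\quad w=\frac cN.
$$
Divide $[0,1]$ into $k$ equal blocks, and put mass $20\lambda k^2$ at every block endpoint. In the middle third of each block, mark $3n$ points with spacing $\eta$, grouped into consecutive triples. Give triple $j$ of block $i$ the masses
$$
w(1,2,1)+w\,\xi_{i,j}(1,-2,1).
$$
The $\xi_{i,j}$ are independent with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$.

Choose $t$ uniformly from $\{1,\dots,n\}$, independently of $\xi$. Let $a_i<b_i$ be the first two points of triple $(i,t)$. Add atoms at these points so that both pulls on $(a_i,b_i)$ equal $P=10\lambda k$ when $\xi=0$. This is possible because, for small $c$, the triples contribute at most $4c/k^2\le\lambda k$ to either pull.

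Call the resulting measure $F_{t,\xi}$. Its mass is $O(1)$ and does not depend on $\xi$.

For every $t$ and every $\xi\in[-1,1]^N$, all blocks are locked. Their endpoints are anchors. The atom added at $a_i$ makes the cost of the block at least $9\lambda k/(3k)=3\lambda$. With a level at $a_i$, the cost is at most $4c/k^3+P\eta<\lambda$, since $n\ge10$.

The blocks cover $[0,1]$, so one measure $\Pi$ serves for all these measures in Lemma 5. Our prior is $F_{t,\xi}+\Pi$.

**Reduction to guessing signs.** The perturbation $(1,-2,1)$ has zero mass and zero first moment. By the second line of (4), the slope of $Q_{F_{t,\xi},i}$ on $(a_i,b_i)$ is exactly $w\xi_{i,t}/k$.

Reveal $t$ to the decoder. The statistics then reveal only $A\xi$, where $A$ is an $m\times N$ matrix independent of $t$. Given $(t,A\xi)$, the mean of $F_{t,\xi}$ is $F_{t,\mathbb E[\xi\mid A\xi]}$, to which Lemma 5 applies.

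Let $\tau_i$ be the smallest minimizer in block $i$ for this mean. Set $\zeta_{i,t}=1$ if $\tau_i\le(a_i+b_i)/2$, and $\zeta_{i,t}=-1$ otherwise. Doing this for each $t$ defines a vector $\zeta\in\{\pm1\}^N$ that is a function of $A\xi$.

If $\zeta_{i,t}\xi_{i,t}<0$, convexity shows that $\tau_i$ has excess cost at least $\eta w|\xi_{i,t}|/(2k)$. With $(i,t)$ uniform, (5) gives
$$
\mathbb E\,\Gamma\ge\frac{\eta w}{2}\,\mathbb E\big[|\xi_{i,t}|\,\mathbf 1\{\zeta_{i,t}\xi_{i,t}<0\}\big].\tag{9}
$$

**The signs cannot be guessed reliably.** We integrate by parts, as in the proof of the van Trees inequality. Let
$$
\psi_{i,j}=-f'(\xi_{i,j})/f(\xi_{i,j})=\pi\tan(\pi\xi_{i,j}/2).
$$
These variables are independent and centered, and they have the signs of the $\xi_{i,j}$. They satisfy $\mathbb E|\psi_{i,j}|=2$ and $\mathbb E\psi_{i,j}^2=\pi^2$.

The joint density is continuously differentiable and compactly supported. For $e\in\ker A$ and bounded measurable $g$, integration along lines parallel to $e$ gives $\mathbb E[g(A\xi)\langle e,\psi\rangle]=0$. Writing $\psi^\parallel$ for the projection of $\psi$ onto the row space of $A$, we obtain
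$$
\mathbb E\langle\zeta,\psi\rangle=\mathbb E\langle\zeta,\psi^\parallel\rangle\le\pi\sqrt{Nm}\le N.
$$
Let $\mathcal E$ be the event $\zeta_{i,t}\xi_{i,t}<0$. Then
$$
1\ge\mathbb E[\zeta_{i,t}\psi_{i,t}]=2-2\,\mathbb E[|\psi_{i,t}|\mathbf 1_{\mathcal E}]\ge2-2\pi\sqrt{\Pr(\mathcal E)}.
$$
Hence $\Pr(\mathcal E)\ge1/(4\pi^2)$. Since $f\le1$, the event $|\xi_{i,t}|\le\Pr(\mathcal E)/4$ has probability at most $\Pr(\mathcal E)/2$. The expectation on the right of (9) is therefore at least $\Pr(\mathcal E)^2/8$. We conclude that $\mathbb E\,\Gamma\gtrsim\eta w\asymp m^{-2}$. ∎
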